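\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}

\title{Spanning Trees Are Not Enough\\ for Decentralized Averaging}
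\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Workers that train a model on heterogeneous data must repeatedly average long vectors over links of limited bandwidth.
RelaySum and the all-reduce routines of data centers do so by sending each coordinate along a spanning tree.
On undirected networks, trees are optimal up to a factor of two if only latency matters, and also if only throughput matters.
We prove that they can be far from optimal when both matter.
For every constant $s$, there are undirected networks of $n$ workers with identical links on which a linear protocol averages exactly in a number of rounds proportional to the diameter, while tree-based protocols need $n^{\Omega(1/s^2)}$ times more bandwidth even if they may take $s$ times longer.
At equal bandwidth, they can be slower by a factor $\Omega(\sqrt{\log n})$.
Both bounds extend to gossip, to sparsified communication and to averaging with constant relative error.
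The faster protocol mixes different coordinates in each message, and its running time is within a factor of two of the optimum on every network.
\end{abstract}

\section{Introduction}

In decentralized learning, each worker holds its own data and talks only to its neighbors in a network.
When the data differ between workers, no worker can find the joint optimum alone, and training proceeds by averaging models or gradients.
Two costs determine the quality of an averaging mechanism: the number of rounds until the average is available, and the number of scalars a link must carry per round.

Vogels et al.~\cite{vogels} address both costs with RelaySum.
On a tree, it delivers every update after a delay equal to the distance traveled, at the bandwidth of gossip.
A general network is first reduced to a spanning tree, or to several trees that each carry a part of the coordinates.
In their experiments, giving up the other routes did no harm.
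This raises the question of whether it ever does.
\emph{Given any network, can suitably chosen spanning trees match the delay and the bandwidth of the best averaging mechanism, up to constant factors?}

There is good reason to expect so.
With unlimited bandwidth, a breadth-first tree averages within twice the diameter.
For very long vectors, where only throughput counts, tree packings come within a factor of two of the minimum cut~\cite{edmonds}.

We show that the answer is nevertheless no, by a polynomial margin.
The obstruction applies to every \emph{uncoded} protocol, meaning one in which each transmitted scalar belongs to a single coordinate of the model.
Such a protocol may use any number of trees, change them over time, use cycles as gossip does, and choose which coordinates to send with full knowledge of the network and the data.
Our point of comparison is CodedRelay, a protocol built from standard network coding tools that is optimal within a factor of two on every network.
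Table~\ref{tab:summary} summarizes the separation.

\begin{table}[h]
\centering
\caption{Worst-case loss of uncoded protocols relative to the best exact protocol, over undirected networks of at most $n$ workers whose links carry at least $\log n$ scalars per round.}
\label{tab:summary}
\smallskip
\begin{tabular}{lll}
\toprule
 & Necessary (Theorem~\ref{thm:main}) & Sufficient (Theorem~\ref{thm:trees})\\
\midrule
Bandwidth, given $9s$ times the rounds ($s$ fixed) & $n^{\Omega(1/s^2)}$ & $\cO(n^{1/s})$\\
Rounds, given the same bandwidth & $\Omega(\sqrt{\log n})$ & $\cO(\log n)$\\
\bottomrule
\end{tabular}
\end{table}

The lower bounds are our main contribution.
They come from a cascade of small networks that we call \emph{filters}.
A coded stream passes through a filter quickly and reaches all of its targets at the full rate.
A single coordinate can be steered to any one target just as quickly, but there is too little capacity to steer it to most of them.
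For the remaining targets it must take a slow detour.
The coded stream uses the slow links only at the end of its journey, whereas a typical uncoded coordinate is delayed at most stages of the cascade.

We do not determine the exact exponents: $1/s^2$ versus $1/s$, and $\sqrt{\log n}$ versus $\log n$, remain open.

\section{Related work}

Gossip averaging~\cite{xiao} underlies most decentralized optimizers, including those that correct for heterogeneous data~\cite{tang} and those that sparsify their messages~\cite{koloskova}.
When message sizes are unrestricted, lower bounds for optimization are driven by distances in the network~\cite{scaman,lu}, and methods based on spanning trees are optimal or nearly so~\cite{tyurin24}.
Tyurin~\cite{tyurin26} studies optimal methods under bandwidth constraints.

In collective communication, double binary trees~\cite{sanders} combine low latency with high throughput on fully-connected networks.
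Recent work optimizes all-reduce throughput on general networks by packing trees~\cite{ballan}, and Zhou and Sun~\cite{zhou} compare such packings with the cut-set bound for arbitrary codes.
Our networks have no throughput gap beyond the factor of two. The separation appears only when delay is counted as well.

Network coding achieves the minimum cut for multicast~\cite{ahlswede,koetter}.
It does not improve the throughput of broadcast~\cite{edmonds}, and improves that of undirected multicast by at most a factor of two~\cite{lililau}.
Coding is known to help a single stream under a strict deadline~\cite{wangchen}.
Haeupler, Wajc and Zuzic~\cite{hwz} prove polylogarithmic upper and lower bounds on its benefit for the completion time of many independent unicasts.
We consider one vector that every worker must receive, and we allow the uncoded protocol to miss the deadline by a large factor.

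The closest positive result is by Chuzhoy, Parter and Tan~\cite{cpt}.
If every two vertices are joined by $R$ edge-disjoint paths of length at most $H$, they find $R$ spanning trees of diameter $\cO(H\log n)$ that use each edge $\cO(\log n)$ times.
Related trade-offs between the depth and the weight of a tree appear in~\cite{marathe,ckn,hershkowitz}.
For the related cost--distance problem, where longer paths are allowed but charged for, hardness of approximation of order $\log\log n$ is known~\cite{cgns}.
We are not aware of an earlier result that rules out $R$ spanning trees of diameter $\cO(H)$ with polylogarithmic congestion.

The gain from coding corresponds to the integrality gap of a Steiner tree relaxation~\cite{agarwal}, and our two filters descend from known gap instances.
The cube filter adapts the directed instance of Li and Laekhanukit~\cite{lilaek}, which builds on~\cite{zosin}, so that it tolerates long undirected detours.
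The tree filter is a constant-degree version of the group Steiner instance of Halperin et al.~\cite{halperin}.
Those instances rely on directed edges or on receivers that cannot forward.
The cascade is what turns them into undirected networks in which every vertex receives and may forward.

\section{Method}

\paragraph{Setup}
The $n\ge2$ workers are the vertices of a connected, simple, undirected graph $\cG$ of diameter $D$, and $\cN_i$ is the set of neighbors of worker $i$.
Worker $i$ starts with $\xx_i\in\R^d$ and outputs an estimate $\hat\xx_i$ of $\bar\xx=\frac1n\sum_j\xx_j$.
In each synchronous round, each link carries at most $b$ scalars in each direction. We call the integer $b$ the \emph{bandwidth}.
The graph is known and local computation is free.
A protocol is \emph{exact} if $\hat\xx_i=\bar\xx$ for all workers and all inputs.

\paragraph{Uncoded protocols}
Our lower bound needs only a restriction on supports, in the spirit of zero-respecting algorithms~\cite{carmon}.

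\begin{definition}[Uncoded protocol]\label{def:uncoded}
In an uncoded protocol, every transmitted scalar has a tag $k\in[d]$.
A worker \emph{holds} coordinate $k$ if the $k$-th entry of its input is nonzero, or if it has received a scalar with tag $k$ from a worker that held $k$ when sending it.
A worker that does not hold $k$ outputs zero in coordinate $k$.
\end{definition}

Tags cost nothing, and they may be chosen randomly or as a function of all inputs.
The definition covers RelaySum on any collection of trees, and ring, tree and butterfly all-reduce.
It also covers gossip with arbitrary time-varying scalar weights, with or without momentum, sparsification and error feedback.

\paragraph{Flows over time}
The time-expanded graph has vertices $(i,t)$ for $0\le t\le T$.
It has an arc of infinite capacity from $(i,t-1)$ to $(i,t)$, and an arc of capacity one from $(j,t-1)$ to $(i,t)$ for each $j\in\cN_i$.
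Let $\Phi_T(u,v)$ be the maximum flow from $(u,0)$ to $(v,T)$, and set
\[
\Phi_T=\min_{u\ne v}\Phi_T(u,v),\qquad T^\star=\min\{T: b\,\Phi_T\ge d\}.
\]
Thus $T^\star$ is the time the worst-connected pair needs to transfer one vector when it has the network to itself.

\paragraph{CodedRelay}
We replace the scalar weights of gossip by matrices of rank at most $b$:
\begin{equation}\label{eq:step}
\zz_i^{(t)}=\zz_i^{(t-1)}+\sum_{j\in\cN_i}\mP_{ij}^{(t)}\mQ_{ij}^{(t)}\zz_j^{(t-1)},
\qquad \mP_{ij}^{(t)}\in\R^{d\times b},\quad \mQ_{ij}^{(t)}\in\R^{b\times d}.
\end{equation}
Only the $b$ scalars $\mQ_{ij}^{(t)}\zz_j^{(t-1)}$ cross the link from $j$ to $i$.
Fix a root worker $r$.
If $\zz_r^{(0)}=\yy$ and all other states start at zero, then $\zz_i^{(T)}=\mM_i\yy$ for matrices $\mM_i\in\R^{d\times d}$ that can be computed in advance.
If these are invertible, every worker can recover $\yy$.
The transpose of copying a vector to everyone is summing everyone's vectors, so the same steps, transposed and run backwards, collect the sum at the root.
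Algorithm~\ref{alg:coded} performs both phases.

\begin{algorithm}[t]
\caption{CodedRelay, at worker $i$}\label{alg:coded}
\begin{algorithmic}[1]
\Require vector $\xx_i$, root $r$, horizon $T$, matrices $\mP^{(t)}_{\cdot\cdot},\mQ^{(t)}_{\cdot\cdot}$ and $\mM_i$
\State $\zz_i\gets\mM_i^{-\top}\xx_i$
\For{$t=T,\dots,1$} \Comment{collect the sum}
  \State Send $\mm_{i\to j}=(\mP_{ij}^{(t)})^\top\zz_i$ to each $j\in\cN_i$
  \State $\zz_i\gets\zz_i+\sum_{j\in\cN_i}(\mQ_{ji}^{(t)})^\top\mm_{j\to i}$
\EndFor
\State $\zz_i\gets\zz_i/n$ if $i=r$, and $\zz_i\gets\mathbf 0$ otherwise
\For{$t=1,\dots,T$} \Comment{distribute the average}
  \State Send $\mm_{i\to j}=\mQ_{ji}^{(t)}\zz_i$ to each $j\in\cN_i$
  \State $\zz_i\gets\zz_i+\sum_{j\in\cN_i}\mP_{ij}^{(t)}\mm_{j\to i}$
\EndFor
\State \Return $\hat\xx_i=\mM_i^{-1}\zz_i$
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}

The links that ever carry a given coordinate form a subgraph, and the coordinate can travel no faster than the distances in that subgraph permit.
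Limited bandwidth means that each link lies in few of these subgraphs.
The following lemma constructs networks with many short paths in which every such family of subgraphs has long distances.
For an edge set $F$, we write $\dist_F$ for the distance using only edges of $F$, which may be infinite.

\begin{lemma}[Key lemma]\label{lem:key}
There is an absolute constant $C$ with the following property.
For all integers $S,\lambda\ge1$, there are integers $H,R\ge1$, a simple graph on $n$ workers with
\[
\log n\le C\min\{S^2\log(2\lambda),\ S\lambda\},
\]
and a set $A$ of $n/2$ workers, such that:
\begin{enumerate}[label=(\roman*),nosep]
\item The diameter is at least $H$, and every two workers are joined by $R$ edge-disjoint paths of at most $13H$ edges each.
\item If $F$ is a random edge set with $\Pr[e\in F]\le\lambda/R$ for every edge $e$, then the expected number of workers $i$ with $\dist_F(A,i)>SH/2$ is at least $n/8$.
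\end{enumerate}
\end{lemma}

\begin{remark}
Part (ii) allows arbitrary dependence between the edges of $F$.
For any single destination, part (i) gives a short random path with $\Pr[e\in F]\le1/R$.
The difficulty lies entirely in serving many destinations with the same set.
\end{remark}

We prove the lemma in Appendix~\ref{apx:key}.
Before applying it, we record what unrestricted protocols can do.
Continuity is assumed below only to prevent packing several real numbers into one.

\begin{theorem}[CodedRelay]\label{thm:coded}
On every network, and for all $d$ and $b$:
\begin{enumerate}[label=(\alph*),nosep]
\item Every exact protocol whose messages are continuous functions of the inputs needs at least $T^\star$ rounds.
\item Take $T=T^\star$ and draw all entries of the matrices in~\eqref{eq:step} independently from a standard Gaussian. With probability one, CodedRelay is well defined and exact. It takes $2T^\star$ rounds.
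\end{enumerate}
\end{theorem}

This theorem combines known ideas: algebraic multicast~\cite{ahlswede,koetter}, coding with bounded memory~\cite{haeuplermedard}, and reversal of linear codes to compute sums~\cite{raidey}.
Appendix~\ref{apx:coded} gives a short proof.
Our main result is that uncoded protocols cannot come close to it.

\begin{theorem}[Separation]\label{thm:main}
There is an absolute constant $C_0$ with the following property.
For all integers $s,\beta\ge1$, there are a network with
\[
\log n\le C_0\,s^2\min\{\log(2s\beta),\ \beta\}
\]
and an integer $T\le28D$, such that for every $b\ge1$ there is a dimension $d$ for which both statements below hold.

\smallskip\noindent\textbf{(Coded:)} CodedRelay with bandwidth $b$ computes the exact average within $T$ rounds.

\smallskip\noindent\textbf{(Uncoded:)} There are inputs, not all equal, on which every execution of an uncoded protocol with bandwidth $\beta b$ and at most $sT$ rounds has
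\[
\sum_{i=1}^n\|\hat\xx_i-\bar\xx\|^2\ \ge\ \frac18\sum_{i=1}^n\|\xx_i-\bar\xx\|^2 .
\]
\end{theorem}

For fixed $s$ and $\beta\ge2s$, the size bound gives $\beta\ge n^{1/(2C_0s^2)}$.
For $\beta=1$, it gives $s\ge\sqrt{(\log n)/C_0}$.
These are the two lower bounds in Table~\ref{tab:summary}.

\begin{proof}
Apply Lemma~\ref{lem:key} with $S=56s$ and $\lambda=\beta S$, which gives the bound on $n$.
Set $T=28H\le 28D$ and $d=bRH$.
On each of the $R$ paths in (i), we can launch one unit of flow in each of the first $H$ rounds, and all units arrive by round $14H$.
Hence $\Phi_{14H}\ge RH$ and $T^\star\le14H$, so Theorem~\ref{thm:coded} gives the coded claim.

Give the workers in $A$ a common input $\yy\in\{-1,1\}^d$, and give the others zero.
Then $\bar\xx=\yy/2$ and $\sum_i\|\xx_i-\bar\xx\|^2=nd/4$.
Fix an uncoded execution of at most $sT=SH/2$ rounds, and let $F_k$ be the set of links that carry a scalar with tag $k$.
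A link carries at most $2\beta b\cdot SH/2$ scalars in total.
For uniformly random $k\in[d]$, therefore,
\[
\Pr[e\in F_k]\le\frac{\beta bSH}{d}=\frac{\lambda}{R}.
\]
By induction on $t$, a worker $i$ that holds $k$ after $t$ rounds has $\dist_{F_k}(A,i)\le t$.
By (ii), there are at least $nd/8$ pairs $(i,k)$ for which $i$ does not hold $k$ at the end.
Each such pair contributes $1/4$ to the squared error.
\end{proof}

The exponent in this separation must decay with $s$, because trees recover the lost bandwidth as they are given more time.

\begin{theorem}[Spanning trees]\label{thm:trees}
On every network, for all $d$ and $b$ and every integer $s\ge1$, there is an exact protocol that sums and broadcasts each coordinate along a spanning tree, takes at most $9sT^\star$ rounds, and has bandwidth at most $102\,n^{1/s}b+2\log_2n$.
Here $T^\star$ refers to bandwidth $b$.
\end{theorem}

This adapts the constructions of~\cite{marathe,ckn,cpt,hershkowitz} to our setting, and we prove it in Appendix~\ref{apx:trees}.
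If $b\ge\log n$ and $s=\lceil\log_2n\rceil$, the bandwidth is $\cO(b)$.
Splitting each round into a constant number of rounds then gives time $\cO(T^\star\log n)$ at bandwidth $b$.

\section{Consequences and practical properties}

\subsection{Relaying on many spanning trees}

RelaySum is a streaming mechanism: it accepts a new update in every round.
If each coordinate has its own spanning tree, the bandwidth is the largest number of trees that share a link, and the maximum delay $\tau_{\max}$ is the largest diameter of a tree.

\begin{corollary}\label{cor:stream}
On the network of Lemma~\ref{lem:key}, any $R$ spanning trees that use each link at most $\lambda$ times include one of diameter greater than $SH/2$.
Hence RelaySum on $R$-dimensional updates with bandwidth $\lambda$ has $\tau_{\max}>SH/2$, for every choice of trees.
CodedRelay with bandwidth $28$ delivers the exact average of every round's updates with delay at most $56H$.
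\end{corollary}

\begin{proof}
For the first claim, apply (ii) to a uniformly random one of the trees.
For the last, group the updates of $28H$ consecutive rounds into one vector of dimension $28RH$.
Since $\Phi_{14H}\ge RH$, CodedRelay with $b=28$ averages it during the next $28H$ rounds.
\end{proof}

With $\lambda$ constant, RelaySum is therefore delayed by a factor $\Omega(\log n)$ relative to CodedRelay.
With $S$ constant, it needs polynomially more bandwidth.
The corollary also shows that the diameter $\cO(H\log n)$ in the packing theorem of~\cite{cpt} cannot be lowered to $o(H\sqrt{\log n/\log\log n})$ while keeping polylogarithmic congestion.

\subsection{Learning with heterogeneous data}

Let $f=\frac1n\sum_if_i$ be $L$-smooth with initial suboptimality at most $F_0$.
Suppose each worker can draw one independent, unbiased stochastic gradient of $f_i$ per round, with variance at most $\bar\sigma^2$.
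Alternating $B$ rounds of sampling with one call of CodedRelay reproduces centralized mini-batch SGD.
With step size $1/L$, the standard descent inequality bounds the mean of $\E\|\nabla f\|^2$ over $K$ steps by $2LF_0/K+\bar\sigma^2/(nB)$.
Accuracy $\varepsilon\le LF_0$ is thus reached after
\[
\cO\Big(\frac{\bar\sigma^2}{n\varepsilon^2}+\frac{T^\star}{\varepsilon}\Big)LF_0
\]
rounds, on every network and regardless of heterogeneity.
By Theorem~\ref{thm:main}, no uncoded averaging routine achieves $\cO(T^\star)$ rounds per step on all networks.

The theorem also applies directly to $f_i(\xx)=\frac12\|\xx-\xx_i\|^2$.
A first-order method that starts at zero, combines vectors with scalar coefficients and transmits individual coordinates is uncoded.
On the inputs used in the proof, its suboptimality after $sT$ rounds, averaged over workers, is at least one eighth of the initial value.
CodedRelay finds the optimum within $T$ rounds.
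We do not claim that every uncoded optimizer pays this factor at each step of a long run.

\subsection{Precision and cost of coding}

CodedRelay does not depend on infinite precision.
Appendix~\ref{apx:coded} shows that suitable matrices exist modulo any prime $p>2ndT^\star$.
Fixed-point inputs can therefore be summed exactly, provided $p$ also exceeds the range of the sum.

Our results concern communication only.
The coding matrices are dense, and the constants in Lemma~\ref{lem:key} are large.
The separation rules out a general optimality theorem for trees, but it does not predict gains on the small networks tested in~\cite{vogels}.

\section{Conclusion}

Spanning trees are nearly optimal for the latency of averaging, and nearly optimal for its throughput.
We have shown that on some undirected networks, no collection of trees comes close to both at once, and neither does any other protocol that keeps the coordinates of a model separate.
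Matrix-valued weights remove this limitation on every network.
It remains to find the exact exponent of the trade-off, and to determine for which structured families of networks trees suffice.

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem{agarwal} A.~Agarwal and M.~Charikar. On the advantage of network coding for improving network throughput. \emph{IEEE Information Theory Workshop}, 2004.
\bibitem{ahlswede} R.~Ahlswede, N.~Cai, S.-Y.~R. Li and R.~W. Yeung. Network information flow. \emph{IEEE Trans.\ Inf.\ Theory}, 2000.
\bibitem{ballan} N.~Ballan and R.~Cohen. DualColl: Throughput-optimal bandwidth-bound collective communications via fractional tree packing. arXiv:2610.15704, 2026.
\bibitem{carmon} Y.~Carmon, J.~Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math.\ Programming}, 2020.
\bibitem{ckn} C.~Chekuri, S.~Khanna and J.~Naor. A deterministic algorithm for the cost-distance problem. \emph{SODA}, 2001.
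\bibitem{cgns} J.~Chuzhoy, A.~Gupta, J.~Naor and A.~Sinha. On the approximability of some network design problems. \emph{ACM Trans.\ Algorithms}, 2008.
\bibitem{cpt} J.~Chuzhoy, M.~Parter and Z.~Tan. On packing low-diameter spanning trees. \emph{ICALP}, 2020.
\bibitem{edmonds} J.~Edmonds. Edge-disjoint branchings. In \emph{Combinatorial Algorithms}, 1973.
\bibitem{haeuplermedard} B.~Haeupler and M.~M\'edard. One packet suffices: Highly efficient packetized network coding with finite memory. \emph{ISIT}, 2011.
\bibitem{hwz} B.~Haeupler, D.~Wajc and G.~Zuzic. Network coding gaps for completion times of multiple unicasts. \emph{FOCS}, 2020.
\bibitem{halperin} E.~Halperin, G.~Kortsarz, R.~Krauthgamer, A.~Srinivasan and N.~Wang. Integrality ratio for group Steiner trees and directed Steiner trees. \emph{SIAM J.\ Comput.}, 2007.
\bibitem{hershkowitz} D.~E. Hershkowitz and R.~Z. Huang. Simple length-constrained minimum spanning trees. arXiv preprint, 2024.
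\bibitem{koetter} R.~Koetter and M.~M\'edard. An algebraic approach to network coding. \emph{IEEE/ACM Trans.\ Networking}, 2003.
\bibitem{koloskova} A.~Koloskova, S.~U. Stich and M.~Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. \emph{ICML}, 2019.
\bibitem{lilaek} S.~Li and B.~Laekhanukit. Polynomial integrality gap of flow LP for directed Steiner tree. \emph{SODA}, 2022.
\bibitem{lililau} Z.~Li, B.~Li and L.~C. Lau. A constant bound on throughput improvement of multicast network coding in undirected networks. \emph{IEEE Trans.\ Inf.\ Theory}, 2009.
\bibitem{lu} Y.~Lu and C.~De~Sa. Optimal complexity in decentralized training. \emph{ICML}, 2021.
\bibitem{marathe} M.~V. Marathe, R.~Ravi, R.~Sundaram, S.~S. Ravi, D.~J. Rosenkrantz and H.~B. Hunt III. Bicriteria network design problems. \emph{J.\ Algorithms}, 1998.
\bibitem{raidey} B.~K. Rai and B.~K. Dey. On network coding for sum-networks. \emph{IEEE Trans.\ Inf.\ Theory}, 2012.
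\bibitem{sanders} P.~Sanders, J.~Speck and J.~L. Tr\"aff. Two-tree algorithms for full bandwidth broadcast, reduction and scan. \emph{Parallel Computing}, 2009.
\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee and L.~Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
\bibitem{tang} H.~Tang, X.~Lian, M.~Yan, C.~Zhang and J.~Liu. D$^2$: Decentralized training over decentralized data. \emph{ICML}, 2018.
\bibitem{tyurin26} A.~Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735, 2026.
\bibitem{tyurin24} A.~Tyurin and P.~Richt\'arik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.
\bibitem{vogels} T.~Vogels, L.~He, A.~Koloskova, T.~Lin, S.~P. Karimireddy, S.~U. Stich and M.~Jaggi. RelaySum for decentralized deep learning on heterogeneous data. \emph{NeurIPS}, 2021.
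\bibitem{wangchen} C.-C. Wang and M.~Chen. Sending perishable information: Coding improves delay-constrained throughput even for single unicast. \emph{ISIT}, 2014.
\bibitem{xiao} L.~Xiao and S.~Boyd. Fast linear iterations for distributed averaging. \emph{Systems \& Control Letters}, 2004.
\bibitem{zhou} Y.~Zhou and H.~Sun. On the computation rate of all-reduce. arXiv:2602.22482, 2026.
\bibitem{zosin} L.~Zosin and S.~Khuller. On directed Steiner trees. \emph{SODA}, 2002.
\end{thebibliography}
}

\appendix

\section{Proof of the key lemma}\label{apx:key}

Section~\ref{apx:notation} defines filters, and Sections~\ref{apx:cube} and~\ref{apx:tree} construct two of them.
Section~\ref{apx:cascade} arranges copies of a filter into a graph with capacities.
Section~\ref{apx:simple} removes the capacities and completes the proof.

\subsection{Notation and technical preliminaries}\label{apx:notation}

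For edge weights $w$ and an edge set $F$, we write $w(F)=\sum_{e\in F}w_e$.
Paths are simple.
Erasing the loops of a walk gives a path with the same endpoints that uses a subset of its edges.
We use Hoeffding's inequality in the following form: a sum of $m$ independent $\{0,1\}$-valued variables exceeds its mean by $m/8$ or more with probability at most $e^{-m/32}$, and the same bound holds for the lower tail.

\begin{definition}[Filter]\label{def:filter}
A filter consists of a simple graph with an \emph{input} vertex $o$, positive integers $Z,P,\ell$, integer edge capacities $1\le\capa(e)\le Z$, and a list of \emph{targets} $B_1,\dots,B_g$.
Each target is a set of $P$ vertices, and the list may contain repetitions.
For each target, there must be $Z$ paths from $o$, each with at most $\ell$ edges, such that exactly $Z/P$ of them end at each vertex of the target and at most $\capa(e)$ of them use each edge $e$.
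The \emph{size} of the filter is the maximum of $g$, $Z$, $\ell$ and its number of vertices.
\end{definition}

\begin{definition}[Blocking]\label{def:blocking}
A filter is \emph{$(H,\theta)$-blocking} if there are weights $w_e\ge0$ with $\sum_ew_e\capa(e)\le\theta Z$ such that every edge set $F$ satisfies
\[
\frac1g\,\big|\{t\in[g]:\dist_F(o,B_t)\le H\}\big|\ \le\ w(F)+\frac18 .
\]
\end{definition}

\subsection{The cube filter}\label{apx:cube}

This filter is responsible for the polynomial separation.

\begin{lemma}\label{lem:cube}
For all integers $H,m\ge1$, there is an $(H,2e^{-m/32})$-blocking filter with $\ell=3$ and size at most $2^{4Hm+2}$.
\end{lemma}

\begin{proof}
Let $X$ be the set of binary arrays with $m$ rows and $4H$ columns, and let $Z=|X|=2^{4Hm}$.
The vertices are $o$, the elements $v\in X$, and a copy $\hat v$ of each element.
There are three kinds of edges:
\begin{itemize}[nosep]
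\item an \emph{entry} $\{o,u\}$ of capacity $1$ for each $u\in X$;
\item a \emph{move} $\{u,v\}$ of capacity $Z$ whenever $u,v\in X$ and $1\le\|u-v\|_1\le m$;
\item an \emph{exit} $\{v,\hat v\}$ of capacity $2^m$ for each $v\in X$.
\end{itemize}
A target is specified by a set $I$ of $m$ positions, one in each row, and a pattern $\alpha\in\{0,1\}^I$:
\[
B_{I,\alpha}=\{\hat v: v_I=\alpha\}.
\]
Thus $P=Z/2^m$ and $g=(8H)^m\le Z$, which gives the size bound.

\emph{Paths.}
Fix $(I,\alpha)$.
For each $u\in X$, let $v$ be $u$ with the positions $I$ overwritten by $\alpha$, and take the path $o,u,v,\hat v$, omitting the move if $u=v$.
Each entry is used once.
Each exit into $B_{I,\alpha}$ is used exactly $2^m=Z/P$ times.
So we have a filter.

\emph{Blocking.}
Put $\eta=e^{-m/32}$.
Give weight $\eta$ to entries, $2^{-m}\eta$ to exits, and zero to moves.
Then $\sum_ew_e\capa(e)=2\eta Z$.

Fix $F$.
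Let $U$ be the set of $u\in X$ whose entry lies in $F$, and let $V$ be the set of $v\in X$ with $\dist_F(o,\hat v)\le H$.
A path from $o$ to $\hat v$ consists of one entry, some moves, and the exit of $v$.
Hence each $v\in V$ has its exit in $F$, and we can fix $u(v)\in U$ with $\|u(v)-v\|_1\le Hm$.

Now draw $(I,\alpha)$ uniformly.
If $\dist_F(o,B_{I,\alpha})\le H$, then $v_I=\alpha$ for some $v\in V$, so at least one of the following events occurs:
\begin{enumerate}[label=(\alph*),nosep]
\item some $u\in U$ has $\|u_I-\alpha\|_1\le3m/8$;
\item some $v\in V$ has $v_I=\alpha$ and $\|u(v)_I-v_I\|_1>3m/8$.
\end{enumerate}
For fixed $u$, the variable $\|u_I-\alpha\|_1$ is binomial with $m$ trials and mean $m/2$.
So (a) has probability at most $|U|\eta$.
For fixed $v$, the variable $\|u(v)_I-v_I\|_1$ is a sum of $m$ independent indicators, one per row, with mean $\|u(v)-v\|_1/(4H)\le m/4$.
It exceeds $3m/8$ with probability at most $\eta$.
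It depends only on $I$, and $\Pr[v_I=\alpha\mid I]=2^{-m}$.
So (b) has probability at most $|V|2^{-m}\eta$.
The two bounds sum to at most $w(F)$.
\end{proof}

\subsection{The tree filter}\label{apx:tree}

This filter blocks less strongly, but its size does not depend on $H$.

\begin{lemma}\label{lem:tree}
For every integer $h\ge1$, there is a filter with $\ell=h$ and size at most $32\cdot3^h$ that is $(H,21/h)$-blocking for every $H$.
\end{lemma}

\begin{proof}
Take the complete ternary tree of height $h$ with root $o$.
Edges at depth $i\in\{1,\dots,h\}$ have capacity $2^{h-i}$, and $Z=P=2^h$.
A \emph{binary subtree} is obtained by starting at the root and keeping two of the three children of every kept internal vertex.
Its $2^h$ root-to-leaf paths respect the capacities, so its leaf set can serve as a target.
In a \emph{random} binary subtree, all choices are uniform and independent.

Fix $F$.
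For a vertex $v$, let $p_v$ be the probability that a random binary subtree started at $v$ contains a path in $F$ from $v$ to a leaf.
Leaves have $p_v=1$.
Let $W_v$ be the sum of $(2/3)^i$ over the edges of $F$ below $v$, where $i\ge1$ is the depth of the edge relative to $v$.
With $\psi(p)=p+p^2/4$, we claim that
\begin{equation}\label{eq:branch}
21\,W_v\ge j^2\psi(p_v)\qquad\text{for every vertex $v$ of height $j$.}
\end{equation}

This is trivial if $j=0$ or $p_v=0$.
Otherwise we use induction on $j$.
For each child $a$ of $v$, let $q_a=p_a$ if $\{v,a\}\in F$ and $q_a=0$ if not, and put $q=\sum_aq_a$.
Then
\[
p_v=\frac13\sum_{\{a,a'\}}(q_a+q_{a'}-q_aq_{a'})=\frac23q-\frac16\Big(q^2-\sum_aq_a^2\Big).
\]
In particular $q\ge\frac32p_v$, and therefore
\[
\frac23\sum_a\psi(q_a)=p_v+\frac{q^2}6\ge\psi(p_v)+\frac{p_v^2}8 .
\]
Since $p_v>0$, at least one edge from $v$ to a child is in $F$, so $W_v\ge\frac23+\frac23\sum_aW_a$.
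Write $y=(j-1)p_v$.
The induction hypothesis and $q_a\le p_a$ give
\[
21\,W_v\ge14+(j-1)^2\psi(p_v)+y^2/8 .
\]
Finally, $(2j-1)\psi(p_v)\le\frac54(2y+1)\le14+y^2/8$, because the difference between the last two expressions is $(y-10)^2/8+1/4$.
This proves~\eqref{eq:branch}.

Give the edges at depth $i$ the weight $21h^{-2}(2/3)^i$.
Then $p_o\le w(F)$ by~\eqref{eq:branch}, and
\[
\sum_ew_e\capa(e)=21h^{-2}\sum_{i=1}^h3^i(2/3)^i2^{h-i}=(21/h)\,Z.
\]
It remains to choose a short list of targets.
Draw $g=32\cdot3^h$ independent random binary subtrees.
For a fixed set of leaves, the fraction of these subtrees that meet it exceeds its expectation by $1/8$ or more with probability at most $e^{-3^h}$.
There are $2^{3^h}$ sets of leaves, so some draw has no such excess for any set.
Fix this draw.
Applied to the leaves connected to $o$ in $F$, it shows that $F$ reaches at most a fraction $p_o+1/8\le w(F)+1/8$ of the targets.
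\end{proof}

\subsection{The cascade}\label{apx:cascade}

Fix an integer $S\ge1$ and a filter of size $\Lambda\ge2$.
Set
\[
H=S(\ell+1),\qquad R=Z^S.
\]
We build a simple graph $\cK$ with integer capacities $\capa_{\cK}\le R$, called the \emph{skeleton}.
It has one \emph{cluster} for each word $\omega\in[g]^j$ with $0\le j\le S$.
A cluster of depth $j$ has $P^j$ distinguished vertices, its \emph{ports}.
\begin{enumerate}
\item The cluster of the empty word has a single port $r$, the \emph{source}.
\item In a cluster $\omega$ of depth $j<S$, each port is the input of its own copy of the filter.
The capacities of this copy are multiplied by $R/(ZP^j)$, which is an integer because $P$ divides $Z$.
The cluster consists of these disjoint copies.
A cluster of depth $S$ consists of its ports only.
\item For each copy in cluster $\omega$, each $t\in[g]$, and each vertex $v$ of the target $B_t$ in that copy, we create a new port of cluster $\omega t$.
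It is joined to $v$ by a \emph{connector} edge of capacity $R$.
\item Each cluster gets an additional vertex, its \emph{hub}.
The hub is joined to every vertex of the cluster by a private path of $H$ edges of capacity $R$, called a \emph{spoke}.
Hubs of clusters of depth $S$ are \emph{final}.
\end{enumerate}
There are at most $(S+1)\Lambda^S$ clusters, each has at most $\Lambda^{S+1}$ vertices, and $H\le2S\Lambda$.
So the skeleton has $\Lambda^{\cO(S)}$ vertices.

Two structural facts follow from the construction.
Let the \emph{region} of $\omega$ consist of all clusters whose word begins with $\omega$, together with their hubs and spokes.
\begin{enumerate}[label=(S\arabic*)]
\item The only edges leaving the region of a nonempty word $\omega$ are the connectors created with the ports of $\omega$.
\item After deleting all hubs and spokes, every connector is a cut edge.
Indeed, each filter copy other than the first, and each port of depth $S$, is attached to the previous depth by exactly one connector.
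\end{enumerate}

The next lemma shows that any one destination can be served quickly at the full rate.

\begin{lemma}\label{lem:paths}
For every skeleton vertex $z\ne r$, there are $R$ paths from $r$ to $z$, each with at most $3H$ edges, that together use every edge $e$ at most $\capa_{\cK}(e)$ times.
\end{lemma}

\begin{proof}
Suppose $z$ belongs to the cluster $t_1\cdots t_j$, or to its hub or spokes.
We construct $R$ walks such that, after $i\le j$ stages, exactly $R/P^i$ of them are at each port of cluster $t_1\cdots t_i$.
This holds for $i=0$.
To advance, use each of the $Z$ filter paths for target $B_{t_{i+1}}$ exactly $R/(ZP^i)$ times in each copy, and then cross the connectors.
This respects the scaled capacities and brings $R/P^{i+1}$ walks to each new port.
The $j$ stages use at most $j(\ell+1)\le H$ edges per walk.

Continue along the spokes to the hub, and from there to $z$, using at most $2H$ more edges.
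After erasing loops, each of the $R$ paths uses a connector or spoke edge at most once, so those capacities are respected too.
\end{proof}

A single edge set, in contrast, is held up at most stages on the way to most destinations.

\begin{lemma}\label{lem:slow}
Suppose the filter is $(H,\theta)$-blocking.
Let $F$ be a random set of skeleton edges with $\Pr[e\in F]\le\mu\capa_{\cK}(e)/R$ for all $e$, where $\mu\theta\le1/8$.
Let $z$ be a uniformly random final hub, independent of $F$.
Then
\[
\Pr[\dist_F(r,z)>SH/2]\ge1/2 .
\]
\end{lemma}

\begin{proof}
Let $t_1\cdots t_S$ be the word of $z$, and write $\omega_j=t_1\cdots t_j$.
Call stage $j\in[S]$ \emph{open} if some filter copy in cluster $\omega_{j-1}$ contains a path of at most $H$ edges, all in $F$, from its input to its target $B_{t_j}$.
Otherwise call it \emph{closed}.

\emph{Most stages are closed.}
Condition on $\omega_{j-1}$.
Let $F'$ be the set of filter edges that belong to $F$ in at least one of the $P^{j-1}$ copies in this cluster.
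If stage $j$ is open, then $\dist_{F'}(o,B_{t_j})\le H$.
Moreover,
\[
\E\,w(F')\le P^{j-1}\sum_ew_e\,\frac{\mu\capa(e)}{ZP^{j-1}}\le\mu\theta\le\frac18 .
\]
The letter $t_j$ is uniform and independent of $F'$.
By Definition~\ref{def:blocking}, stage $j$ is thus open with probability at most $1/4$.
By Markov's inequality, more than $S/2$ stages are closed with probability at least $1/2$.

\emph{Each closed stage costs $H$ edges.}
Take any path in $F$ from $r$ to $z$, and let $p_j$ be its first vertex in the region of $\omega_j$, so that $p_0=r$.
By (S1), for $j\ge1$ the vertex $p_j$ is a port of $\omega_j$, and the path enters it through its connector.
The regions are nested, so $p_0,\dots,p_S$ appear in this order.
It suffices to show that the segment from $p_{j-1}$ to $p_j$ has at least $H$ edges if stage $j$ is closed.

If the segment uses a spoke edge, it traverses the whole spoke, because interior spoke vertices have degree two and are not ports.
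It then has at least $H$ edges.

Otherwise the segment avoids all hubs and spokes.
It reaches $p_j$ from a vertex $v$ of the target $B_{t_j}$ in some filter copy of cluster $\omega_{j-1}$.
Let $o'$ be the input of this copy.
The segment starts at a port of $\omega_{j-1}$, so by (S2) it either starts at $o'$ or passes through $o'$ before reaching $v$.
Between $o'$ and $v$ it stays inside the copy, because a path that leaves through a cut edge cannot return.
Since the stage is closed, this part has more than $H$ edges.
\end{proof}

\subsection{From capacities to identical links}\label{apx:simple}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We need an $(H,\theta)$-blocking filter with $\theta\le1/(16\lambda)$, where $H=S(\ell+1)$.
There are two options:
\begin{itemize}[nosep]
\item Lemma~\ref{lem:cube} with $H=4S$ and $m=\lceil32\ln(32\lambda)\rceil$, which has $\log\Lambda=\cO(S\log(2\lambda))$;
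\item Lemma~\ref{lem:tree} with $h=336\lambda$, which has $\log\Lambda=\cO(\lambda)$.
\end{itemize}
Take the filter of smaller size and build its skeleton $\cK$.
Let $|\cK|$ be the number of skeleton vertices.

\emph{The graph.}
Replace each skeleton vertex by a clique of $M=2R|\cK|$ workers.
Replace each skeleton edge $e$ by $2\capa_{\cK}(e)$ links between the corresponding cliques.
Since capacities are at most $R$, we can do this so that each worker has at most one link leaving its clique.

Next, enlarge the clique of each final hub to $M|\cK|$ workers.
The final hubs now contain at least half of all workers outside the source clique.
Then enlarge the source clique until it contains exactly half of all workers, and call it $A$.
The final hubs have equal sizes and together contain at least $n/4$ workers.
We have $n=\Lambda^{\cO(S)}$, which is the claimed bound on $n$.

\emph{Proof of (i).}
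A hub has skeleton distance $H$ from its cluster, so the diameter is at least $H$.
Two workers in the same clique are joined by $R$ edge-disjoint paths of length two, because $M\ge R+2$.

For workers in different cliques, take the two families of Lemma~\ref{lem:paths}, using trivial paths for the source clique.
Join them in pairs at $r$ and erase loops.
This gives $R$ skeleton paths with at most $6H$ edges each, which use each edge $e$ at most $2\capa_{\cK}(e)$ times.
Assign a different link to each such use.
Complete each path with at most one edge inside each clique it visits.
The assigned links have pairwise distinct endpoints, so the resulting paths are edge-disjoint.
Each has at most $12H+1\le13H$ edges.

\emph{Proof of (ii).}
Let $\tilde F$ be the set of skeleton edges that have at least one of their links in $F$.
A union bound gives $\Pr[e\in\tilde F]\le2\lambda\capa_{\cK}(e)/R$, so Lemma~\ref{lem:slow} applies with $\mu=2\lambda$.
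Contracting cliques does not increase distances.
Hence every worker $i$ in the clique of a final hub $z$ has $\dist_F(A,i)\ge\dist_{\tilde F}(r,z)$.
In expectation, at least half of the workers in final hubs are therefore at distance more than $SH/2$ from $A$.
This is at least $n/8$ workers.
\end{proof}

\section{Proof of Theorem~\ref{thm:coded}}\label{apx:coded}

\paragraph{Part (a)}
Consider an exact protocol with $T$ rounds, and two workers $u\ne v$.
Set all inputs except $\xx_u$ to zero.
A minimum cut between $(u,0)$ and $(v,T)$ consists of $\Phi_T(u,v)$ unit arcs, and the messages on these arcs contain at most $b\,\Phi_T(u,v)$ scalars.
By induction on time, these messages determine the state at every vertex on the sink side of the cut.
In particular they determine the output $\xx_u/n$ of $v$.
We obtain a continuous injection from $\R^d$ to $\R^{b\Phi_T(u,v)}$, and invariance of domain gives $d\le b\,\Phi_T(u,v)$.
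As $u$ and $v$ were arbitrary, $T\ge T^\star$.

\paragraph{Part (b)}
Let $T=T^\star$.
Each $\det\mM_i$ is a polynomial of degree at most $2dT$ in the entries of the matrices in~\eqref{eq:step}.
We show that it is nonzero by finding an assignment with $\mM_i=\mI$.
For $i=r$, set all matrices to zero.

For $i\ne r$, multiply the unit capacities of the time-expanded graph by $b$.
Since $b\,\Phi_T\ge d$, an integral flow gives $d$ paths from $(r,0)$ to $(i,T)$ that use each link at most $b$ times per round and direction.
We may assume that no path returns to a worker it has left, since it could wait there instead.
Assign coordinate $k$ to the $k$-th path.
For each directed link and round, choose $\mP\mQ$ to be the projection onto the coordinates whose paths cross that link in that round.
It has rank at most $b$, so this is possible with entries in $\{0,1\}$.
Each coordinate is then copied once along its own path, and $\mM_i=\mI$.

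A nonzero polynomial vanishes only on a null set, so with Gaussian entries all $\mM_i$ are almost surely invertible.
The same assignments show that $\prod_i\det\mM_i$ is a nonzero polynomial modulo every prime $p$.
Its degree is at most $2ndT$, so it takes a nonzero value modulo $p$ when $p>2ndT$.

For correctness, write step $t$ of~\eqref{eq:step} as a block matrix $\mA^{(t)}$.
By definition, $\mM_i$ is the $(i,r)$ block of $\mA=\mA^{(T)}\cdots\mA^{(1)}$.
The first loop of Algorithm~\ref{alg:coded} applies $\mA^\top$, after which the root holds
\[
\sum_i\mM_i^\top\mM_i^{-\top}\xx_i=n\bar\xx .
\]
The second loop applies $\mA$ and leaves $\mM_i\bar\xx$ at worker $i$, which therefore outputs $\bar\xx$.
\qed

\section{Proof of Theorem~\ref{thm:trees}}\label{apx:trees}

We first turn short random paths into a shallow random tree, and then pipeline the coordinates.

\begin{lemma}\label{lem:round}
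Fix a worker $r$.
Suppose every other worker has a random path to $r$, with at most $T$ edges, that contains each edge with probability at most $x$.
Then for every integer $s\ge1$, there is a random spanning tree rooted at $r$, of depth at most $4sT$, that contains each edge with probability at most $8sn^{1/s}x$.
\end{lemma}

\begin{proof}
By the minimax theorem, it suffices to find, for any edge weights $w\ge0$ that sum to one, a spanning tree of depth at most $4sT$ and weight at most $8sn^{1/s}x$.

For $\delta>0$, let $\rho$ be the shortest-path metric with edge lengths $\rho_e=1/T+w_e/\delta$.
Let $U$ be a maximal set of workers that contains $r$ and has pairwise distances greater than $4$.
By maximality, every worker has a path to $U$ with at most $4T$ edges and weight at most $4\delta$.
We claim that
\begin{equation}\label{eq:net}
|U|-1\le x/\delta .
\end{equation}
For $u\in U\setminus\{r\}$ and $e=\{y,z\}$, put
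\[
\phi_u(y)=\max\{0,\,2-\rho(u,y)\},\qquad a_u(e)=|\phi_u(y)-\phi_u(z)|/\rho_e\le1 .
\]
The functions $\phi_u$ have disjoint supports.
If $y$ and $z$ lie in the supports of different functions $\phi_u$ and $\phi_{u'}$, then $\phi_u(y)+\phi_{u'}(z)\le\rho_e$, because $\rho(u,u')>4$.
Hence $\sum_ua_u(e)\le1$ for every edge.
Along a path $\pi$ from $u$ to $r$ with at most $T$ edges, $\phi_u$ drops from $2$ to $0$, so
\[
2\le\sum_{e\in\pi}a_u(e)\rho_e\le1+\frac1\delta\sum_{e\in\pi}a_u(e)w_e .
\]
Taking expectations over the random path gives $\delta\le x\sum_ea_u(e)w_e$.
Summing over $u$ proves~\eqref{eq:net}.

Let $U_0$ be the set of all workers.
For $i\in[s]$, let $U_i$ be the set constructed with $\delta_i=2xn^{i/s-1}$.
Then $|U_i|-1\le n^{1-i/s}/2$ for $i\ge1$, and in particular $U_s=\{r\}$.
For each $i\in[s]$, connect every worker of $U_{i-1}\setminus\{r\}$ to $U_i$ by a path as above.
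The paths for one value of $i$ weigh at most $n^{1-(i-1)/s}\cdot4\delta_i=8xn^{1/s}$ in total.
In the union of all these paths, every worker is within $4sT$ edges of $r$.
A breadth-first tree of the union has the required depth and weight.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Write $T=T^\star$.
As in Appendix~\ref{apx:coded}, each worker $i\ne r$ is joined to $r$ by $d$ paths of at most $T$ edges, and each link lies on at most $2bT$ of them.
So Lemma~\ref{lem:round} applies with $x=2bT/d$.

Draw $\lceil d/(sT)\rceil$ independent trees from the resulting distribution.
A given link lies in one such tree with probability at most $\min\{1,16sn^{1/s}bT/d\}$.
The number $Y$ of trees containing it therefore satisfies $\E Y\le16n^{1/s}b+1\le17n^{1/s}b$.
The Chernoff bound gives $\Pr[Y\ge y]\le2^{-y}$ for $y\ge6\,\E Y$.
With $y=102n^{1/s}b+2\log_2n$, a union bound over fewer than $n^2$ links shows that some draw uses every link fewer than $y$ times.

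Assign at most $sT$ coordinates to each tree, and let $\Delta=4sT$.
In each tree, a worker at depth $j\ge1$ sends the sum over its subtree of the $q$-th assigned coordinate to its parent in round $q+\Delta-j$.
The root knows the total after round $q+\Delta-1$, and the average is forwarded to depth $j$ in round $q+\Delta-1+j$.
Each tree sends at most one scalar per link, round and direction.
All workers finish within $sT+2\Delta=9sT$ rounds.
\end{proof}

\end{document}
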